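# Universal Methods of Inquiry in a Closed World

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order paradigm of scientific inquiry is studied under a closed world hypothesis. Background knowledge is a finite set of axioms, and Nature is confined to the countable models in which designated predicates are minimal. For ∃∀ axioms, one machine with an oracle for closed-world deduction solves every solvable problem. For ∀∃ axioms, no machine with that oracle does. For arbitrary axioms, solvability can be decided from closed-world deduction if and only if there are only countably many constructible reals. Under this assumption a simple method is universal, and the oracles that support universal methods are determined up to hyperarithmetic reducibility. The assumption is also equivalent to the solvability of a single problem, given by one ∀∃ axiom and one ∃∀ question. If ZFC is consistent, it settles neither whether that problem is solvable nor whether an ordinal-definable universal method exists.

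**Keywords.** Inductive inference, circumscription, closed world hypothesis, constructibility, independence

## 1. Introduction

This paper asks what becomes of universal methods of inquiry when a scientist assumes that the world is a minimal model of his axioms. A method is universal if it succeeds on every problem on which anything succeeds. Osherson, Stob and Weinstein (1992) exhibit such a method for first-order background theories. They close by imagining a database that conducts its own investigations. They ask whether a closed world hypothesis might guarantee its success, whether it can be given the means to assess its prospects in advance, and how the answers depend on the form of its axioms.

We answer these questions for finitely many axioms, countable models, and minimization of predicates in the sense of McCarthy (1980). The method we study can be put as advice. For the moment, a *law* is a possibly infinite set of quantifier-free formulas.

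- (1) Suppose that you take the world to be a minimal model of $T$ and have collected data $\sigma$. Then:
  - a) Keep a fixed list of all the laws that belong to Gödel's constructible universe $L$.
  - b) Strike out the laws that $\sigma$ refutes.
  - c) Find the first remaining law that guarantees, in the minimal models of $T$, the correctness of some answer to your question.
  - d) Announce that answer.

Clause (a) can be followed only if there are just countably many constructible reals. This might look like a defect of one particular piece of advice. Our main result, Theorem (20), shows that the assumption belongs to the subject. It is equivalent to each of the following statements.

- A certain ∃∀ question can be reliably answered in the minimal models of a certain ∀∃ sentence.
- Every unsolvable problem is unsolvable because Nature has one strategy that defeats all scientists.
- An oracle for closed-world deduction suffices to decide which problems are solvable.

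The last statement is the sort of advance assessment that Osherson, Stob and Weinstein wanted. When these statements hold, (1) is universal. It is also optimal: any solution to the one problem just mentioned yields, hyperarithmetically, everything needed to follow the advice (Theorem (21)).

Three further results need no assumption beyond ZFC. For ∃∀ axioms, induction reduces to deduction, as it does in first-order logic (Theorem (11)). For ∀∃ axioms it does not (Theorem (19)). And if the scientist's final hypothesis must be independent of how the data are presented, then every $\Sigma^1_3$ sentence is equivalent to the solvability of some problem with a ∀∃ axiom (Theorem (23)).

Several lines of earlier work bear on ours. Osherson, Stob and Weinstein (1991) characterize first-order logic by the existence of a universal machine whose oracle holds the axioms. That leaves open what a machine can do when deduction in a stronger logic is supplied free of charge. Schlipf (1987) shows that deduction over countably infinite minimal models is $\Pi^1_2$-complete. Solvability has known topological and infinitary characterizations (Kelly, 1996; Bazhenov, Fokina & San Mauro, 2020). Rossegger, Slaman and Steifer (2024) use Louveau's (1980) separation theorem to obtain hyperarithmetic learners for learnable $\Delta^1_1$ equivalence relations, and Theorem (11) is of the same kind.

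Statistical learnability can also be independent of ZFC (Ben-David et al., 2019; Ben-David, Mansouri & Mehrotra, 2026). In the first of these examples the independence disappears when learners must be Borel (Hart, 2019). No such restriction affects our scientists, which are functions on a countable set.

The set-theoretic tools we use are classical and are credited where they appear. The link between them and inquiry is made in Section 4. There we show that a finite database can impose any $\Sigma^1_2$ condition on the data while keeping the witness to that condition from being of use to the scientist.

Section 2 sets out the paradigm. Section 3 turns (1) into a machine and determines which laws it needs. Section 4 constructs the databases used for lower bounds, and Section 5 proves the main theorems. Section 6 treats the stricter criterion of success, and Section 7 concludes.

## 2. A paradigm of closed-world inquiry

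### 2.1. Preliminaries

We work in ZFC. The set of natural numbers is $N$. A *real* is a subset of $N$, identified with its characteristic function. Finite objects are coded by numbers, and sets of them by reals. All pointclasses are lightface.

WO is the $\Pi^1_1$ set of reals that code well-orderings, and $|x|$ is the order type of $x\in\mathrm{WO}$. The least ordinal not recursive in a real $X$ is $\omega_1^X$. The first uncountable ordinal of $L$ is $\omega_1^L$. There are only countably many constructible reals just in case $\omega_1^L<\omega_1$.

We use the following standard results (see Moschovakis, 2009; Sacks, 1990; Jech, 2003; and, for (e), Harrington, Marker & Shelah, 1988).

(2) FACTS:

- (a) A $\Pi^1_2$ statement with constructible parameters is true iff it is true in $L$. Every $\Pi^1_1$ set of reals is the projection of a tree on $2\times\omega_1$ that belongs to $L$.
- (b) The constructible reals form a $\Sigma^1_2$ set, well-ordered by $<_L$ in type $\omega_1^L$. If $B$ is $\Sigma^1_2$, so is the relation "$x\in L$ and $B(n,y)$ for every real $y<_Lx$."
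- (c) If $G\subseteq\mathrm{WO}$ is $\Sigma^1_1$ in $X$, then some $\alpha<\omega_1^X$ exceeds $|x|$ for all $x\in G$. If $Y$ is hyperarithmetic in $X$, then $\omega_1^Y\le\omega_1^X$.
- (d) The $\Pi^1_1$ relations are closed under existential quantification over hyperarithmetic reals. The topology generated by the $\Sigma^1_1$ sets of reals satisfies the Baire category theorem.
- (e) Let $\Phi$ be a property of reals such that $\{n\mid\Phi(B_n)\}$ is $\Pi^1_1$ whenever $B\subseteq N\times N$ is $\Sigma^1_1$, where $B_n$ is the $n$th section of $B$. Then every $\Sigma^1_1$ subset of $N$ with property $\Phi$ has a hyperarithmetic superset with property $\Phi$.
- (f) Every hyperarithmetic real is recursive in a real $h$ such that $\{h\}$ is $\Pi^0_2$. The reals of the admissible set $L_{\omega_1^X}[X]$ are those hyperarithmetic in $X$.
- (g) "$0^\#$ exists" is equivalent to a $\Sigma^1_3$ sentence and follows from the existence of a measurable cardinal. If $0^\#$ exists, it computes the theory of $(L,\in,\aleph_1,\aleph_2,\dots)$, and every constructible real is definable in that structure.

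### 2.2. Databases and minimal models

All structures are countable, and identity is a logical symbol.

(3) DEFINITION: A *database* is a first-order sentence $T$, together with a finite vocabulary for it in which certain predicates are designated as *minimized*. For structures $\mathcal U\ne\mathcal S$, write $\mathcal U<\mathcal S$ if they have the same domain, agree on all other symbols, and satisfy $Q^{\mathcal U}\subseteq Q^{\mathcal S}$ for each minimized $Q$. $\mathrm{MIN}(T)$ is the class of models $\mathcal S$ of $T$ such that no $\mathcal U<\mathcal S$ satisfies $T$.

A database is ∃∀ if it has the form $\exists\bar x\forall\bar y A$ with $A$ quantifier-free, and similarly for other prefixes. Closed-world deduction is represented by the set
$$\mathrm{DED}=\{(T,\theta)\mid\theta\text{ is true in every member of }\mathrm{MIN}(T)\}.$$
Its restriction to ∃∀ databases is $\mathrm{DED}_{\exists\forall}$.

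### 2.3. Data and scientists

We keep the data of Osherson, Stob and Weinstein (1992). A *basic* formula is an atomic formula or the negation of one. A *complete assignment* $g$ maps the variables onto the domain of a structure $\mathcal S$. An *environment for* $\mathcal S$ is an infinite sequence that lists exactly the basic formulas true in $\mathcal S$ under some one complete assignment. SEQ is the set of finite sequences of basic formulas.

An *answer* is a truth value, a sentence, or the symbol "?". A *scientist* is a function $\Psi$ from SEQ to answers. It *converges* to $v$ on an environment if it gives $v$ on all but finitely many initial segments. A partial function is made total by supplying "?". So a scientist computed by a possibly nonhalting machine with oracle $X$ is recursive in the jump $X'$.

Fix an effective list $\alpha_0,\alpha_1,\dots$ of the atomic formulas. The *diagram* of $(\mathcal S,g)$ is the real $d$ such that $d(i)=1$ iff $\mathcal S\models\alpha_i[g]$. It determines the structure up to isomorphism, and we write $\mathcal S_d$ for that structure. The *canonical environment* $e^d$ has $\alpha_i$ or $\neg\alpha_i$ in place $i$, according to $d(i)$.

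### 2.4. Success

Let $Th_\exists(\mathcal S)$ be the set of existential sentences true in $\mathcal S$. The next definition transfers both paradigms of Osherson, Stob and Weinstein (1992) to minimal models. The symbol $\models$ keeps its classical meaning.

(4) DEFINITION: A *problem* $\pi$ is of one of two kinds.

- (a) A *detection problem* $(T,\theta)$ consists of a database and a sentence. The answer *correct* in $\mathcal S$ is the truth value of $\theta$.
- (b) An *extension problem* $(T,\mathbf P)$ consists of a database and an index for an r.e. set of sentences. The answers *correct* in $\mathcal S$ are the $\theta\in\mathbf P$ such that $\mathcal S\models\theta$ and $\{T\}\cup Th_\exists(\mathcal S)\not\models\theta$.

A scientist *solves* $\pi$ if, on every environment for every $\mathcal S\in\mathrm{MIN}(T)$, it converges to an answer correct in $\mathcal S$. FEAS is the set of solvable problems.

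Let $E_\pi$ be the set of diagrams of members of $\mathrm{MIN}(T)$. Being a diagram is an arithmetical property, and satisfaction in $\mathcal S_d$ is $\Delta^1_1$. Hence, uniformly in $\pi$, the relation "$v$ is correct in $\mathcal S_d$" is $\Delta^1_1$, and $E_\pi$ is $\Pi^1_1$. It follows that DED is $\Pi^1_2$.

(5) DEFINITION: A *method* assigns a scientist to each problem. It is *universal* for a class of problems if it assigns a solution to every solvable problem in the class. When no class is mentioned, all problems are meant. A machine with oracle $X$ is universal if the method it computes from inputs $(\pi,\sigma)$ is universal.

There are only countably many problems, so some oracle makes some machine universal. The question is how much such an oracle must know.

The usual proof that a problem is unsolvable describes a strategy for Nature. Following Kelly (1996), we call such a strategy a demon.

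(6) DEFINITION: A *demon* for $\pi$ is a function $\delta$ from finite sequences of answers to basic formulas with the following property. For every infinite sequence $v_0,v_1,\dots$ of answers, the sequence $\delta(v_0),\delta(v_0,v_1),\dots$ is an environment for some $\mathcal S\in\mathrm{MIN}(T)$, and the $v_n$ do not converge to an answer correct in $\mathcal S$.

A problem with a demon is unsolvable, since we may let $v_n$ be a given scientist's response to the first $n$ data. Being a demon is a $\Pi^1_1$ property. So the problems that have demons form a $\Sigma^1_2$ set.

### 2.5. An example

(7) EXAMPLE: Let $T_0$ have the vocabulary $0,s,+,\times,\mathit{Bit},\mathit{Num}$, where the last two symbols are unary predicates and only *Num* is minimized. $T_0$ says that $s$ is injective and omits $0$, that $+$ and $\times$ obey their recursion equations, and that *Num* contains $0$ and is closed under $s$. This is a ∀ database. In its minimal models *Num* is a copy of standard arithmetic, on which *Bit* is an arbitrary real. Relativizing quantifiers to *Num* expresses any arithmetical property of that real. Hence $\mathrm{DED}_{\exists\forall}$ is $\Pi^1_1$-hard.

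Suppose that $\{h\}$ is $\Pi^0_2$, and let $\theta$ say that *Bit* agrees with $h$ on *Num*. Then $(T_0,\theta)$ is solved by answering "true" until a datum about some $\mathit{Bit}(s^n0)$ disagrees with $h$.

Moreover, every solution $\Psi$ computes $h$ (compare Kelly & Schulte, 1995). Let $e_x$ be the canonical environment for standard arithmetic with *Bit* interpreted as $x$, the $i$th variable naming $i$. Choose $n$ such that $\Psi$ answers "true" on $e_h$ from stage $n$ on. The reals $x$ for which $\Psi$ does the same on $e_x$ form a class that is $\Pi^0_1$ in $\Psi$. Its only member is $h$, so $h$ is recursive in $\Psi$.

## 3. The method of laws

### 3.1. The machine

A set of quantifier-free formulas imposes a closed condition on diagrams. It is convenient to define laws directly in these terms.

(8) DEFINITION: A *law* is a set $U$ of finite binary strings. A real *obeys* $U$ if all its initial segments belong to $U$, and $[U]$ is the set of such reals. For an answer $v$, the pair $(U,v)$ is *sound* for $\pi$ if $v$ is correct in $\mathcal S_d$ for every $d\in E_\pi\cap[U]$. A family of pairs *covers* $\pi$ if every $d\in E_\pi$ obeys one of its laws.

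Soundness is a $\Pi^1_2$ relation of $\pi,U,v$. Data $\sigma$ *refute* $U$ if, for some string $t\notin U$, every basic formula recorded by $t$ occurs in $\sigma$.

Given a list of pairs, its *enumeration scientist* responds to $\sigma$ by inspecting the first $\mathrm{length}(\sigma)$ pairs. It gives the answer of the first pair whose law is unrefuted, and gives "?" if there is none. The following lemma is the familiar analysis of convergence (Gold, 1967; Kelly, 1996).

(9) LEMMA: A problem is solvable iff it is covered by countably many sound pairs. The enumeration scientist of any such list solves it.

*Proof.* In an environment with diagram $d$, a law is eventually refuted iff $d$ does not obey it. So the enumeration scientist converges to the answer paired with the first law that $d$ obeys.

Conversely, let $\Psi$ solve $\pi$. For each $n$ and $v$, the set of reals $d$ such that $\Psi$ answers $v$ on $e^d$ from stage $n$ on is closed. It therefore has the form $[U_{n,v}]$. The pairs $(U_{n,v},v)$ are sound and cover $\pi$. ∎

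(10) DEFINITION: A *catalogue* of a countable family of laws, for a given class of problems, is a real that codes an enumeration $U_0,U_1,\dots$ of the family together with the set of triples $(\pi,i,v)$ such that $\pi$ is in the class and $(U_i,v)$ is sound for $\pi$.

The machine $M$ takes a catalogue as its oracle. On input $(\pi,\sigma)$, it inspects the pairs $(i,v)$ with code number below $\mathrm{length}(\sigma)$. It announces $v$ for the first pair such that $(U_i,v)$ is sound for $\pi$ and $U_i$ is unrefuted. If there is none, it announces "?". As in Lemma (9), $M$ solves every problem covered by sound pairs whose laws are in the catalogue.

### 3.2. Hyperarithmetic laws

For existential $T$, the class $\mathrm{MIN}(T)$ is first-order definable (Kolaitis & Papadimitriou, 1990), so detection falls under the first-order theory. At the next level machines need help, but deduction supplies enough.

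(11) THEOREM: Consider only problems with ∃∀ databases.

- (a) With a catalogue of the hyperarithmetic laws, $M$ is universal for these problems.
- (b) Some such catalogue is recursive in $\mathrm{DED}_{\exists\forall}$. So is the set of solvable problems of this class.
- (c) No machine with a hyperarithmetic oracle is universal, even for detection problems with ∀ databases.

*Proof.* We first show that $E_\pi$ is arithmetical, uniformly in $\pi$. Let $\mathcal S$ satisfy $T=\exists\bar x\forall\bar yA$. Treat the facts $Q(\bar a)$ that are true in $\mathcal S$, with $Q$ minimized, as propositional variables. Replace all other atomic facts by their truth values. For each tuple $\bar b$, the instances $A(\bar b,\bar c)$ then form a propositional theory $\Gamma_{\bar b}$. The structure $\mathcal S$ fails to be minimal iff $\Gamma_{\bar b}\cup\{\neg p\}$ is satisfiable for some $\bar b$ and some variable $p$. By propositional compactness, this is arithmetical in the diagram. Consequently, soundness is $\Pi^1_1$ for these problems.

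(a) We argue as in Louveau (1980). Let $\pi$ be solvable, and let sound pairs $(U_n,v_n)$, $n\in N$, cover it. Let $E'$ consist of the $d\in E_\pi$ that obey no hyperarithmetic law belonging to a sound pair. By (2)(d), $E'$ is $\Sigma^1_1$.

Suppose that $E'$ is nonempty. The closed sets $[U_n]$ cover it. By the category theorem in (2)(d), some nonempty $\Sigma^1_1$ set $G$ is contained in some $E'\cap[U_n]$. The initial segments of members of $G$ form a $\Sigma^1_1$ law. It is contained in $U_n$, so it is sound with $v_n$. The property of being sound with $v_n$ meets the hypothesis of (2)(e), since obedience to a $\Sigma^1_1$ law is a $\Sigma^1_1$ condition and occurs only in the antecedent. So some hyperarithmetic law is sound with $v_n$ and obeyed throughout $G$. This contradicts $G\subseteq E'$. Hence $E'$ is empty, and $M$ solves $\pi$.

(b) The standard codes of hyperarithmetic laws form a $\Pi^1_1$ set. On that set, membership in the coded law and soundness are $\Pi^1_1$. By (a) and Lemma (9), $\pi$ is solvable iff $E'$ is empty, and this too is $\Pi^1_1$. All these relations are recursive in $\mathrm{DED}_{\exists\forall}$ by Example (7).

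(c) Given a hyperarithmetic $X$, use (2)(f) to choose $h$ in Example (7) so that $h$ computes $X''$. The resulting problem is solvable, but by no scientist recursive in $X'$. ∎

### 3.3. Constructible laws

For arbitrary databases we adapt the tree derivation behind the Mansfield–Solovay theorem and the covering theorems of Kechris (1977). See also Kechris, Louveau and Woodin (1987) on separation by countable unions of closed sets.

(12) PROPOSITION: Every problem that has no demon is covered by the sound pairs whose laws are constructible.

*Proof.* By (2)(a), let $R_0\in L$ be a tree on $2\times\omega_1$ that projects onto $E_\pi$. Its nodes are pairs $(t,f)$ of finite sequences of equal length. For a subtree $R$ and $p\in R$, put
$$U(R,p)=\{t\mid\text{some }(t,f)\in R\text{ is comparable with }p\}.$$
Obtain $R_{\xi+1}$ from $R_\xi$ by deleting each $p$ such that $(U(R_\xi,p),v)$ is sound for some $v$. If $q$ extends $p$, then $U(R_\xi,q)\subseteq U(R_\xi,p)$, so $R_{\xi+1}$ is a tree. Take intersections at limit stages. The sequence stabilizes at a tree $R_\infty$.

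Soundness is $\Pi^1_2$. By (2)(a) and induction, the same recursion carried out in $L$ produces the same trees. Thus every law $U(R_\xi,p)$ is constructible.

Suppose that $R_\infty$ is empty. Given $d\in E_\pi$, choose a branch of $R_0$ that projects to $d$. There is a stage $\xi$ at which the whole branch lies in $R_\xi$ but one of its nodes $p$ is deleted. Then $d$ obeys $U(R_\xi,p)$, which belongs to a sound pair. This gives the required cover.

Suppose instead that $R_\infty$ is nonempty. We describe a demon that presents a canonical environment in phases. Each phase begins at a node $p\in R_\infty$ whose first coordinate records the data presented so far. The first phase begins at the root.

Let $v$ be the answer heard at the start of a phase. Since $p$ is never deleted, some $d\in E_\pi$ obeys $U(R_\infty,p)$ and makes $v$ incorrect. This $d$ extends the first coordinate of $p$. The demon continues along $e^d$ for as long as the answer remains $v$. If the answer changes after $m$ data in all, then $m$ exceeds the length of $p$, and $d{\restriction}m\in U(R_\infty,p)$. So some $q\in R_\infty$ properly extends $p$ and has first coordinate $d{\restriction}m$. The next phase begins at $q$.

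If some phase lasts forever, the diagram presented is in $E_\pi$ and the limiting answer is incorrect. Otherwise the answers diverge, and the chosen nodes determine a branch of $R_0$, so the diagram is again in $E_\pi$. Thus $\pi$ has a demon. ∎

## 4. What a database can express

### 4.1. Records

Our lower bounds use structures containing labelled records, most of which are withdrawn at some time. The device is a form of Marker's (1989) extension. Let $V$ be the vocabulary with unary predicates *Num*, *Zero*, *Bit* and binary predicates *Succ*, *Lab*, *Wd*.

(13) DEFINITION: For reals $x,Y$, the $V$-structure $W(x,Y)$ has domain
$$N\ \cup\ \{r_{n,m}\mid n,m\in N\}\ \cup\ \{r_{n,\infty}\mid n\in Y\}.$$
*Num* is $N$, *Zero* is $\{0\}$, *Succ* is the successor relation on $N$, and *Bit* is $x$. *Lab* consists of the pairs $(r_{n,m},n)$, including those with $m=\infty$. *Wd* consists of the pairs $(r_{n,m},m)$ with $m$ finite.

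Let $\mathit{live}_n$ be the ∃∀ sentence
$$\exists z_0\dots z_n\,r\ \forall y\,\Big(\mathit{Zero}(z_0)\wedge\bigwedge_{i<n}\mathit{Succ}(z_i,z_{i+1})\wedge\mathit{Lab}(r,z_n)\wedge\neg\mathit{Wd}(r,y)\Big).$$
It is true in $W(x,Y)$ iff $n\in Y$.

Choosing variables for $z_0,\dots,z_n,r$ and letting $y$ run through all variables turns this sentence into a set of basic formulas, hence into a law. Call the resulting uniformly recursive laws the *laws for* $n$. A diagram of $W(x,Y)$ obeys one of them iff $n\in Y$.

(14) LEMMA: Every finite substructure $F$ of $W(x,N)$ has an embedding into $W(x,Y)$ that fixes the elements of $F$ already in $W(x,Y)$.

*Proof.* Choose $m$ larger than every number in $F$ and every finite second index of a record in $F$. Send each $r_{n,\infty}\in F$ with $n\notin Y$ to $r_{n,m}$, and fix everything else. ∎

From now on we also write $W(x,Y)$ for its *full expansion* to a larger relational vocabulary, in which each new predicate holds of all tuples. Lemma (14) remains true. In particular, $Th_\exists(W(x,Y))$ does not depend on $Y$.

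### 4.2. Representation

The use of minimality to express $\Pi^1_1$ conditions goes back at least to Schlipf (1987). The proof below also uses the saturation technique familiar from Eiter and Gottlob (1993). We need a version that leaves no auxiliary information in the data.

(15) PROPOSITION: From an index for a $\Pi^1_1$ set $H$ of pairs of reals, one can compute a relational ∀∃ database $T_H$, whose minimized predicates are those outside $V$, such that:

- (a) every $W(x,Y)$ satisfies $T_H$;
- (b) up to isomorphism, $\mathrm{MIN}(T_H)=\{W(x,Y)\mid(x,Y)\in H\}$.

*Proof.* Let $\iota$ be a ∀∃ sentence saying that *Zero* holds of exactly one element, which lies in *Num*, and that *Succ* is the graph of an injection from *Num* into $\mathit{Num}\setminus\mathit{Zero}$. All its models are infinite. Call one *standard* if every element of *Num* is reached from zero in finitely many steps.

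Let $K$ be the class of $V$-structures isomorphic to some $W(x,Y)$ with $(x,Y)\in H$. Consider a $V$-structure on $N$, coded by a real $a$. Being isomorphic to some $W(x,Y)$ is an arithmetical property of $a$, and $x,Y$ are then uniformly arithmetical in $a$. So lying outside $K$ is expressed by a formula $\exists z\,A(a,z)$, where $z$ ranges over reals and $A$ is arithmetical.

Using new predicates, let $\psi$ be the disjunction of two first-order statements.

- (i) One new predicate is a proper subset of *Num* that contains zero and is closed under *Succ*.
- (ii) Other new predicates give operations $+,\times$ on *Num* satisfying the recursion equations, a bijection from *Num* onto the domain, and a set $z\subseteq\mathit{Num}$. Moreover, $A(a,z)$ holds, where $a$ codes the $V$-structure pulled back along the bijection.

A model of $\iota$ has an expansion satisfying $\psi$ iff it lies outside $K$. Indeed, a nonstandard model lies outside $K$ and can be expanded to satisfy (i). In a standard model (i) is impossible, and (ii) has its intended meaning. By adding predicates for subformulas, we may take $\psi$ to be ∀∃.

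Take two more predicates, $\prec$ and $G$. Let $\chi$ say that $\prec$ is a strict linear order of the domain and that $G$ is a nonempty set with no $\prec$-greatest element. Every infinite structure can be expanded to satisfy $\chi$. Let FULL say that every predicate outside $V$ holds of all tuples. Put
$$T_H\ =\ \iota\wedge\big(\mathrm{FULL}\vee(\psi\wedge\chi)\big),$$
written in ∀∃ form. Clause (a) is immediate.

No model of $\iota\wedge\psi\wedge\chi$ is minimal, since deleting one point from $G$ gives another. So every minimal model is a full expansion. The models of $T_H$ strictly below the full expansion of a model of $\iota$ are exactly its expansions satisfying $\psi\wedge\chi$. None of the latter is full, because $\prec$ is irreflexive. Thus the full expansion is minimal iff its $V$-reduct belongs to $K$. ∎

Since $H$ is empty iff a contradiction holds throughout $\mathrm{MIN}(T_H)$, we recover the fact that DED is $\Pi^1_2$-complete.

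### 4.3. Locks

We next adapt the locking argument of Blum and Blum (1975). It shows that a scientist's commitment to an answer rests on only finitely many members of $Y$, and on none of its nonmembers.

(16) DEFINITION: Let $a$ be a finite assignment under which $\sigma\in\mathrm{SEQ}$ is true in $\mathcal S$. The pair $(\sigma,a)$ *locks* $\Psi$ in $\mathcal S$ if $\Psi(\sigma\tau)=\Psi(\sigma)$ for every $\tau\in\mathrm{SEQ}$ that is true in $\mathcal S$ under some finite extension of $a$.

For finite $D\subseteq N$, the triple $(x,D,v)$ is *locked* for $\Psi$ if some $(\sigma,a)$ locks $\Psi$ in $W(x,N)$, with $\Psi(\sigma)=v$ and with the range of $a$ inside $W(x,D)$.

The set of locked triples is arithmetical in $\Psi$.

(17) LEMMA:

- (a) If $\Psi$ converges on every environment for $W(x,Y)$, then $(x,D,v)$ is locked for some finite $D\subseteq Y$ and some $v$.
- (b) If $(x,D,v)$ is locked and $D\subseteq Y$, then $\Psi$ converges to $v$ on some environment for $W(x,Y)$.

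*Proof.* (a) Suppose that no pair locks $\Psi$ in $W(x,Y)$. Build an assignment and an environment in stages. At stage $i$, extend the assignment so that its domain contains the $i$th variable and its range contains the $i$th element. Append those of the first $i$ basic formulas that are true under it. The current pair is not a lock, so extend it once more to change the answer of $\Psi$. The result is an environment for $W(x,Y)$ on which $\Psi$ diverges, a contradiction.

Hence some $(\sigma,a)$ locks $\Psi$ in $W(x,Y)$. By Lemma (14), any $\tau$ true in $W(x,N)$ under a finite extension of $a$ is also true in $W(x,Y)$ under a finite extension of $a$. So $(\sigma,a)$ locks $\Psi$ in $W(x,N)$. Take $D=\{n\mid r_{n,\infty}\in\mathrm{range}(a)\}$ and $v=\Psi(\sigma)$.

(b) Let $(\sigma,a)$ witness that the triple is locked. Extend $a$ to a complete assignment to $W(x,Y)$, and extend $\sigma$ to a corresponding environment. Since $W(x,Y)$ is a substructure of $W(x,N)$, the answer of $\Psi$ never changes after $\sigma$. ∎

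### 4.4. Inquiry and boundedness

The $k$th *column* of $Y$ is $Y^{[k]}=\{n\mid 2^k(2n+1)\in Y\}$. Whether $0\in Y$ affects no column. A $\Sigma^1_2$ set $A$ is given in the form $\{x\mid\exists y\,A_0(x,y)\}$ with $A_0$ a $\Pi^1_1$ relation, and we call such a $y$ a *witness* that $x\in A$.

(18) PROPOSITION: From an index for a $\Sigma^1_2$ set $A\subseteq\mathrm{WO}$, one can compute a ∀∃ database $T$ such that the detection problem $\pi_A=(T,\mathit{live}_0)$ has the following properties.

- (a) If $A$ is countable, then $\pi_A$ is solvable.
- (b) If $\Psi$ solves $\pi_A$, then some $\alpha<\omega_1^\Psi$ exceeds $|x|$ for all $x\in A$.

The same holds for the extension problem $(T,\{\mathit{live}_0,\neg\mathit{live}_0\})$.

*Proof.* Let $T=T_H$, where $(x,Y)\in H$ iff either

- $0\notin Y$ and some column of $Y$ is a witness that $x\in A$, or
- $0\in Y$ and some column of $Y$ is a witness that $x\notin\mathrm{WO}$.

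This set is $\Pi^1_1$. Both $W(x,\emptyset)$ and $W(x,N)$ satisfy $\{T\}\cup Th_\exists(W(x,Y))$, so that theory does not decide $\mathit{live}_0$. The extension problem therefore differs from $\pi_A$ only in the names of its answers.

(a) Pair each law for $0$ with "true." For each $x\in A$, pair "false" with the law given by all formulas
$$\Big(\mathit{Zero}(z_0)\wedge\bigwedge_{i<n}\mathit{Succ}(z_i,z_{i+1})\Big)\to\pm\mathit{Bit}(z_n),$$
where $n$ and the variables are arbitrary, and the sign is positive iff $n\in x$. A minimal model obeying this law is a copy of some $W(x,Y)$ with $(x,Y)\in H$. Since $x\in\mathrm{WO}$, we have $0\notin Y$. So all these pairs are sound. They cover $\pi_A$, and Lemma (9) applies.

(b) Let $G$ be the set of $x$ such that $(x,D,\text{false})$ is locked for some finite $D$. We show that $A\subseteq G\subseteq\mathrm{WO}$.

Given $x\in A$, choose $Y$ with $0\notin Y$ and $(x,Y)\in H$. Lemma (17)(a) gives a locked triple $(x,D,v)$ with $D\subseteq Y$. By Lemma (17)(b), $v$ is a limiting answer on $W(x,Y)$. So $v$ is "false," and $x\in G$.

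Now suppose that $(x,D,\text{false})$ is locked and $x\notin\mathrm{WO}$. Form $Y$ from $D\cup\{0\}$ by writing a witness that $x\notin\mathrm{WO}$ into a column in which $D$ is empty. Then $W(x,Y)$ is a minimal model satisfying $\mathit{live}_0$. By Lemma (17)(b), $\Psi$ converges to "false" on one of its environments. This is a contradiction.

Since $G$ is arithmetical in $\Psi$, (2)(c) gives the bound. ∎

## 5. Feasibility, universality and their consequences

We begin by showing that Theorem (11)(a),(b) cannot be extended to give a universal machine for ∀∃ databases. The proof exploits the fact that countable $\Sigma^1_2$ sets can have very complicated members (compare Kechris, Marker & Sami, 1989; Carl, Schlicht & Welch, 2022).

(19) THEOREM: Some detection problem with a ∀∃ database and an ∃∀ question is solvable, but not by any scientist hyperarithmetic in DED. Hence no machine is universal with oracle DED.

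*Proof.* Let $J$ be the complement of DED. Since $J$ is $\Sigma^1_2$, there is a recursive operation $w$, whose values code linear orders, such that $n\in J$ iff $w(n,y)\in\mathrm{WO}$ for some real $y$. For $\alpha<\omega_1$, put
$$J_\alpha=\{n\mid\text{for some }y,\ w(n,y)\in\mathrm{WO}\text{ and }|w(n,y)|\le\alpha\}.$$
These sets equal $J$ from some countable ordinal on, so there are only countably many of them. Hence the set
$$A=\{x\in\mathrm{WO}\mid x\text{ is recursive in some }J_\alpha\}$$
is countable.

For $u\in\mathrm{WO}$, we have $n\in J_{|u|}$ iff some $w(n,y)$ embeds into $u$. This condition is $\Sigma^1_1$. So "$u\in\mathrm{WO}$ and $z=J_{|u|}$" is the conjunction of a $\Sigma^1_1$ and a $\Pi^1_1$ condition, and $A$ is $\Sigma^1_2$.

By Proposition (18)(a), $\pi_A$ is solvable. The set $A$ contains every member of WO recursive in DED. By Proposition (18)(b), every solution $\Psi$ therefore satisfies $\omega_1^{\mathrm{DED}}<\omega_1^\Psi$. By (2)(c), $\Psi$ is not hyperarithmetic in DED. ∎

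Let $\pi^*$ be the problem $\pi_A$ for $A=\mathrm{WO}\cap L$. It consists of one ∀∃ database and the question $\mathit{live}_0$. The order types of the members of this $A$ are cofinal in $\omega_1^L$. So by Proposition (18)(b),
$$\omega_1^L<\omega_1^\Psi\quad\text{for every solution }\Psi\text{ of }\pi^*.\tag{$*$}$$

(20) THEOREM: The following are equivalent.

- (a) There are only countably many constructible reals.
- (b) $\pi^*$ is solvable.
- (c) Every problem either is solvable or has a demon.
- (d) FEAS is recursive in DED.

*Proof.* Proposition (18)(a) shows that (a) implies (b). Since $\omega_1^\Psi$ is countable, $(*)$ gives the converse.

Assume (a). By Proposition (12), a problem without a demon is covered by countably many sound pairs. It is solvable by Lemma (9). This proves (c).

Assume (c). Then FEAS is the set of problems without demons, which is $\Pi^1_2$. Since DED is $\Pi^1_2$-complete, (d) follows.

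Finally, assume (d), and suppose that (a) fails, so that $\omega_1^L=\omega_1$. Choose a $\Pi^1_2$ formula $B$ such that $\exists y\,B(n,y)$ defines, provably in ZFC, a complete $\Sigma^1_3$ set. Put
$$J=\{n\mid B(n,y)\text{ for some real }y\in L\}.$$
By (2)(a), $J$ is the complete $\Sigma^1_3$ set as computed in $L$. Define
$$A_n=\{x\in\mathrm{WO}\cap L\mid\neg B(n,y)\text{ for every real }y<_Lx\}.$$
By (2)(b), these sets are uniformly $\Sigma^1_2$.

If $n\in J$, with witness $y\in L$, then $A_n$ is contained in the countable set $\{x\mid x\le_Ly\}$. So $\pi_{A_n}$ is solvable. If $n\notin J$, then $A_n=\mathrm{WO}\cap L$, whose order types are unbounded in $\omega_1$. So $\pi_{A_n}$ is unsolvable by Proposition (18)(b).

Thus $J$ is recursive in FEAS, and hence in DED. By (2)(a), DED is the same set when computed in $L$, and the reduction is valid there too. So $L$ satisfies that a complete $\Sigma^1_3$ set is recursive in a $\Pi^1_2$ set, and is therefore $\Delta^1_3$. This contradicts the hierarchy theorem in $L$. ∎

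We can now state the sense in which the advice (1) is universal and optimal.

(21) THEOREM: Suppose that there are only countably many constructible reals.

- (a) With any catalogue of the constructible laws, $M$ is universal.
- (b) For every real $X$, the following are equivalent:
  - (i) $\omega_1^L<\omega_1^X$;
  - (ii) some catalogue of the constructible laws is hyperarithmetic in $X$;
  - (iii) some machine is universal with an oracle hyperarithmetic in $X$;
  - (iv) some solution of $\pi^*$ is hyperarithmetic in $X$.

If $0^\#$ exists, the supposition holds and $0^\#$ computes such a catalogue.

*Proof.* (a) A solvable problem has no demon, so Proposition (12) applies.

(b) Assume (i), and write $\lambda=\omega_1^L$. The admissible set $L_{\omega_1^X}[X]$ contains $L_\lambda$ and its satisfaction relation. It also contains an enumeration of $L_\lambda$, since $\lambda$ is the type of a well-ordering recursive in $X$. All constructible reals belong to $L_\lambda$. By (2)(a), $L_\lambda$ is therefore correct about the soundness of pairs with constructible laws. So $L_{\omega_1^X}[X]$ contains a catalogue, and (2)(f) gives (ii).

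Part (a) shows that (ii) implies (iii). Since $\pi^*$ is solvable, (iii) implies (iv). By $(*)$ and (2)(c), (iv) implies (i).

For the last claim, use (2)(g). The constructible laws are definable in $(L,\in,\aleph_1,\aleph_2,\dots)$, so there are only countably many. From the theory of that structure we can list their definitions, decide which strings belong to them, and decide which pairs are sound in $L$. By (2)(a), soundness in $L$ is soundness. ∎

(22) COROLLARY: If ZFC is consistent, each of the following statements is independent of it.

- (a) $\pi^*$ is solvable.
- (b) FEAS is recursive in DED.
- (c) There is an ordinal-definable universal method.

*Proof.* In $L$, statements (a) and (b) fail by Theorem (20). Statement (c) holds there, since we may assign to each solvable problem its $<_L$-least solution.

Now extend $L$ by collapsing $\omega_1^L$ with finite conditions. In the extension, (a) and (b) hold by Theorem (20). The forcing is weakly homogeneous, so every ordinal-definable real is constructible. A constructible $\Psi$ has $\omega_1^\Psi<\omega_1^L$, and by $(*)$ it does not solve $\pi^*$. So (c) fails. ∎

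The two models in this proof have the same natural numbers and the same ordinals. The independence is therefore not a disguised form of arithmetical incompleteness.

## 6. Uniform extension

Osherson, Stob and Weinstein (1992, Definition (20)) also consider scientists whose final hypothesis depends on the structure alone.¹ In our setting, $\Psi$ *uniformly solves* an extension problem if it solves the problem and has the same limit on any two environments for the same minimal model. For this criterion the complexity of feasibility can be determined in ZFC.

(23) THEOREM: From any $\Sigma^1_3$ sentence $\varphi$ one can compute a ∀∃ database $T$ and two ∃∀ sentences $\theta_0,\theta_1$ for which ZFC proves:

- (a) the extension problem $(T,\{\theta_0,\theta_1\})$ is solved by a computable scientist;
- (b) it is uniformly solvable iff $\varphi$.

*Proof.* Write $\varphi$ as $\exists y\,B(y)$ with $B$ a $\Pi^1_2$ formula. The map
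$$c(y)=\tfrac14+\sum_{n\in y}3^{-n-1}$$
is an injection of the reals into $[\frac14,\frac34]$. Put
$$Z=[0,1]\setminus\{c(y)\mid B(y)\}.$$
Then $\varphi$ fails iff $Z=[0,1]$.

List the bounded rational open intervals as $I_0,I_1,\dots$, and let $N_u=\{n\mid u\in I_n\}$. A point $u\in[0,1]$ belongs to $Z$ iff it is outside the range of $c$ or equals $c(y)$ for some $y$ with $\neg B(y)$. So $A=\{N_u\mid u\in Z\}$ is $\Sigma^1_2$.

Let $T=T_H$, where $(x,Y)\in H$ iff $x=\emptyset$ and some column $Y^{[k]}$ with $k\ge1$ is a witness that $Y^{[0]}\in A$. Each minimal model thus has a *position* $u\in Z$, determined by $Y^{[0]}=N_u$. In that model, $\mathit{live}_{2n+1}$ says that $u\in I_n$.

Let $\theta_0$ and $\theta_1$ be the sentences of this form for the intervals $(-1,1)$ and $(0,2)$. Both are false in $W(\emptyset,\emptyset)$, which satisfies $T$ and has the same existential theory as every minimal model. Hence $\theta_0$ is correct iff $u<1$, and $\theta_1$ is correct iff $u>0$.

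(a) For each of the two intervals $I_n$ just chosen, pair the laws for $2n+1$ with $\mathit{live}_{2n+1}$. This is a recursive list of sound pairs that covers the problem. Its enumeration scientist is computable.

(b) Suppose that $B(y)$ holds, and let $b=c(y)$. Pair the laws for $2n+1$ with $\theta_0$ when $I_n\subseteq(-\infty,b)$, and with $\theta_1$ when $I_n\subseteq(b,\infty)$. No minimal model has position $b$. The enumeration scientist converges to $\theta_0$ at positions below $b$ and to $\theta_1$ at positions above $b$. It is a uniform solution.

Conversely, suppose that $Z=[0,1]$ and that $\Psi$ is a uniform solution. For each $u\in[0,1]$, choose a minimal model $W(\emptyset,Y_u)$ with position $u$. By Lemma (17)(a), choose a locked triple $(\emptyset,D_u,v_u)$ with $D_u\subseteq Y_u$. By Lemma (17)(b), $v_u$ is correct at position $u$. In particular, $v_0=\theta_0$ and $v_1=\theta_1$.

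The points of $[0,1]$ that lie in $I_n$ for every $n\in D_u^{[0]}$ form a neighborhood of $u$. Let $u'$ belong to it. Form $Y$ from $D_u\cup D_{u'}$ by enlarging column $0$ to $N_{u'}$ and writing a witness that $N_{u'}\in A$ into an unused column $k\ge1$. Then $W(\emptyset,Y)$ is a minimal model. By Lemma (17)(b), $\Psi$ converges to $v_u$ on one of its environments and to $v_{u'}$ on one of its environments. Uniformity gives $v_u=v_{u'}$.

So $u\mapsto v_u$ is locally constant on the connected space $[0,1]$, and yet $v_0\ne v_1$. This is a contradiction. ∎

(24) COROLLARY: The set of uniformly solvable extension problems is $\Sigma^1_3$-complete. Some extension problem with a ∀∃ database and two ∃∀ hypotheses is uniformly solvable iff $0^\#$ exists.

*Proof.* Minimality is $\Pi^1_1$, isomorphism is $\Sigma^1_1$, and correctness is $\Delta^1_1$. So being a uniform solution is a $\Pi^1_2$ property of $\Psi$, and uniform solvability is $\Sigma^1_3$. Theorem (23) gives hardness. Together with (2)(g), it also gives the second claim. ∎

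## 7. Conclusion

A database that adopts the closed world hypothesis faces very different prospects according to the form of its axioms.² If they are ∃∀, then the ability to draw closed-world conclusions is all it needs. With that ability it can tell which investigations are feasible, and it can carry out each of them by one method.

Once ∀∃ axioms are allowed, deduction no longer suffices to carry out every feasible investigation. Whether it suffices even to recognize them depends on the number of constructible reals. If a measurable cardinal exists, there is both a test for feasibility from deduction and a definable universal method. If ZFC is consistent, it guarantees neither.

Our lower bounds concern minimization of predicates. Proposition (12) uses only the fact that the admissible diagrams form a $\Pi^1_1$ set, so it applies equally to minimization of domains. We have not proved matching lower bounds for that version. It also remains open which oracles support universal machines when there are uncountably many constructible reals.

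## Notes

1. Corollary (21) of that paper states that, for first-order theories, extendability implies uniform extendability. We do not use it, and it needs amendment. Take the linear orders with an endpoint, and let $\mathbf P$ consist of "there is a first point" and "there is a last point." This theory is $\mathbf P$-extendable. But a successful scientist has a lock in $\omega$ and a lock in $\omega^*$ with different answers, and both remain locks in $\omega+\omega^*$.

2. The databases of Section 4 can be made to minimize all their predicates. Add a new predicate for the complement of each predicate of $V$, and minimize both (de Kleer & Konolige, 1989). The minimal models and their data change only in notation.
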